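\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Alignment for\\ Normalized Gradient Flow under Structured Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mousavi-Hosseini, Wu, Suzuki and Erdogdu proved that a covariance-normalized gradient flow recovers the direction of a single index model from anisotropic Gaussian data. We give a short proof of their theorem. After whitening by the \emph{population} covariance, the training objective no longer involves that covariance, which only acts as a fixed matrix in front of the gradient. One concentration lemma for isotropic data and one scalar differential inequality then suffice. The argument also gives a stronger statement: the sample complexity is linear, rather than quadratic, in the condition number and in the inverse accuracy, and the ReLU activation needs no additional unlabeled data.
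\end{abstract}

\section{Introduction}

Single index models, in which the response depends on one projection of the input, are a basic test of whether gradient-based training can learn features. For isotropic Gaussian inputs in $\R^d$, the difficulty of finding this projection is measured by the \emph{information exponent} $s$ of the link function \cite{BGJ21}, and $\tilde{\mathcal O}(d^s)$ samples suffice for gradient flow when $s\ge3$ \cite{BBSS22}.

Structure in the input changes the picture. Mousavi-Hosseini, Wu, Suzuki and Erdogdu \cite{MWSE23} showed that spherical gradient flow can fail under a covariance $\Sigma\ne I$, and that normalizing the neuron by the sample covariance repairs it. By their main theorem \cite[Theorem 5]{MWSE23}, the normalized flow raises an initial alignment $m_0>0$ to $1-\varepsilon$ using
\begin{equation}\label{eq:old}
\tilde{\mathcal O}\big(d\,\varkappa^2\{m_0^{2(1-s)}\vee\varepsilon^{-2}\}\big)
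\end{equation}
labeled samples, where $\varkappa$ is the condition number of $\Sigma$. For ReLU with $n$ labeled samples, it also asks for order $n^2$ unlabeled inputs. Much of the proof is spent comparing inputs whitened by the sample covariance with inputs whitened by $\Sigma$. Our aim is to show that this comparison can be avoided.

\subsection{Contributions: alignment from a single concentration lemma}

\begin{itemize}
\item[1.] We prove \cite[Theorem 5]{MWSE23} for both ReLU and smooth activations, with the same training time. The proof uses no result of that paper. Its outside inputs are the standard facts stated in Appendix~\ref{app:aux}.
\item[2.] The same proof replaces $\varkappa^2$ by $\varkappa$ and $\varepsilon^{-2}$ by $\varepsilon^{-1}$ in \eqref{eq:old}, and it allows the covariance to be estimated from the labeled inputs alone.
\item[3.] With one more estimate, not needed for the main theorem, the argument covers the preconditioned flow of \cite[Theorem 7]{MWSE23}.
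\end{itemize}

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:main} and~\ref{sec:prec} state the results, Section~\ref{sec:overview} explains the simplification, and Section~\ref{sec:conc} concludes. The complete proof of the main theorem is in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\gamma=\mathcal N(0,1)$, and $\varkappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Constants, including those hidden by $\lesssim$ and $\mathcal O(\cdot)$, depend only on the link, the activation and the sub-Gaussian norm of the noise. Only $\tilde{\mathcal O}$ hides logarithms. Statement numbers in \cite{MWSE23} refer to its arXiv version.

\subsection{Further related work}

\textbf{Single Index Models under Anisotropy.}
Kohler et al.\ \cite{KDL19} studied normalization by the covariance norm as a model of batch normalization. Braun, Minh and Imaizumi \cite{BMI25} analyzed unnormalized online SGD on anisotropic data, which is a different algorithm with a different sample complexity. We know of no proof of the main theorem of \cite{MWSE23} other than the original one.

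\textbf{Reduction to a Scalar Equation.}
Following the alignment through a one-dimensional inequality is the approach of \cite{BGJ21}. The population-whitened alignment that we track appears in the population analysis of \cite[Section 3.1]{MWSE23} and in \cite{BMI25}. Our use of Stein's lemma and our final integration follow that population analysis. The new point is to keep these coordinates for the empirical flow.

\textbf{Uniform Convergence of Gradients.}
Comparing empirical and population gradients uniformly is a standard strategy \cite{MBM18,FSS18}, applied to single index models in \cite{BBSS22,MWSE23}. We carry it out by the classical symmetrization and counting method of Vapnik and Chervonenkis \cite{VC71}.

\section{Preliminaries: Single Index Model and Normalized Flow}\label{sec:prelim}

The setting is that of \cite{MWSE23}. Let $\Sigma\succ0$, let $u$ be a unit vector, and let $(x_i,y_i)_{i\le n}$, with $n\ge d\ge3$, be i.i.d.\ copies of
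\[
x\sim\mathcal N(0,\Sigma),\qquad y=g\Big(\frac{\ip ux}{\|\Sigma^{1/2}u\|}\Big)+\epsilon .
\]
The noise $\epsilon$ is centered, sub-Gaussian and independent of $x$. The link $g$ has a weak derivative $g'\in L^2(\gamma)$ and satisfies $|g(\cdot)|\lesssim1+|\cdot|^p$, where we may take $p\ge1$. The activation $\phi$ is either ReLU or \emph{smooth}, meaning $|\phi'|\vee|\phi''|\lesssim1$.

Let $\alpha_j$ and $\beta_j$ be the coefficients of $g$ and $\phi$ in the orthonormal Hermite basis. The information exponent is $s=\min\{j\ge1:\alpha_j\neq0\}$. Put
\[
\xi(\omega)=\sum_{j\ge1}j\alpha_j\beta_j\,\omega^{j-1}.
\]
This function is continuous on $[-1,1]$, since $\sum_jj|\alpha_j\beta_j|\le\|g'\|_{L^2(\gamma)}\|\phi'\|_{L^2(\gamma)}$. The following is Assumption 2 of \cite{MWSE23}.

\begin{assumption}\label{as}
There is a constant $c>0$ such that $\xi(\omega)\ge c\,\omega^{s-1}$ for all $\omega\in(0,1)$.
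\end{assumption}

Let $\hat\Sigma=\frac1{n'}\sum_{i\le n'}x_ix_i^\top$ be computed from the labeled inputs and $n'-n\ge0$ further i.i.d.\ inputs. The normalized flow is
\begin{equation}\label{eq:flow}
\frac{\mathrm dw^t}{\mathrm dt}=-\|\hat\Sigma^{1/2}w^t\|^2\,\nabla\hat{\mathcal R}(w^t),\qquad
\hat{\mathcal R}(w)=-\frac1n\sum_{i=1}^ny_i\,\phi\Big(\frac{\ip w{x_i}}{\|\hat\Sigma^{1/2}w\|}\Big).
\end{equation}
A solution is a locally absolutely continuous curve in $\R^d\setminus\{0\}$ that satisfies \eqref{eq:flow} for almost every $t$, with the gradient given by the chain rule. For ReLU we take $\phi'(0)=0$; the remark after Lemma~\ref{lem:conc} covers every other choice of subgradients. Alignment is measured between
\[
\bar w=\frac{\hat\Sigma^{1/2}w}{\|\hat\Sigma^{1/2}w\|}\quad\text{and}\quad
\bar u=\frac{\Sigma^{1/2}u}{\|\Sigma^{1/2}u\|},\qquad\text{and we write } m_0=\ip{\bar w^0}{\bar u}.
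\]

\section{Main Result: Alignment via Whitened Dynamics}\label{sec:main}

Set $\tau_1(m)=1$, $\tau_2(m)=\ln(1/m)$, and $\tau_s(m)=m^{2-s}$ for $s>2$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as} holds, $\phi$ is ReLU or smooth, and $n'\ge n$. There is a constant $C$ such that the following holds with probability at least $1-10/d$ over the dataset. For every $\varepsilon\in(0,1)$ and every solution of \eqref{eq:flow} with $m_0>0$ and
\begin{equation}\label{eq:n}
n\ge C(\ln n)^{p+1}\,d\,\varkappa\,\big\{m_0^{2(1-s)}\vee\varepsilon^{-1}\big\},
\end{equation}
we have
\begin{equation}\label{eq:T}
\ip{\bar w^T}{\bar u}\ge1-\varepsilon\qquad\text{for all}\quad T\ge C\,\frac{\tau_s(m_0)+\ln(1/\varepsilon)}{\lambda_{\min}(\Sigma)}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 5]{MWSE23}. Indeed, $\varkappa\le\varkappa^2$ and $\varepsilon^{-1}\le\varepsilon^{-2}$, and both choices made there ($n'=n$ for smooth $\phi$, and $n'\gtrsim n^2$ for ReLU) are allowed. The polylogarithmic factor hidden there also involves $\ln n$, with $n$ taken to be polynomial in $d$.
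\end{remark}

For a spiked covariance with spike magnitude of order $d^{r_2}$, we have $\varkappa\asymp d^{r_2}$. At a given initial alignment, the prefactor $d^{1+2r_2}$ in \cite[Corollary 6]{MWSE23} therefore becomes $d^{1+r_2}$.

\section{Implications for Preconditioning}\label{sec:prec}

The preconditioned flow of \cite{MWSE23} is
\begin{equation}\label{eq:pflow}
\frac{\mathrm dw^t}{\mathrm dt}=-\|\hat\Sigma^{1/2}w^t\|^2\,\hat\Sigma^{-1}\nabla\hat{\mathcal R}(w^t).
\end{equation}
Its guarantee \cite[Theorem 7]{MWSE23}, which does not involve $\varkappa$, admits the same improvements in $\varepsilon$ and $n'$.

\begin{theorem}\label{thm:prec}
In the setting of Theorem~\ref{thm:main}, fix $w^0\neq0$ and $\varepsilon\in(0,1/2]$. With probability at least $1-12/d$, if $m_0>0$ and
\[
n\ge C(\ln n)^{p+2}\,d\,\big\{m_0^{2(1-s)}\vee\varepsilon^{-1}\big\},
\]
then every solution of \eqref{eq:pflow} started at $w^0$ has $\ip{\bar w^T}{\bar u}\ge1-\varepsilon$ for all $T\ge C(\tau_s(m_0)+\ln(1/\varepsilon))$.
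\end{theorem}

\section{Technical Overview}\label{sec:overview}

The original proof differentiates $\bar w^t$. This brings in the vectors $\hat\Sigma^{-1/2}x_i$, which are neither independent nor Gaussian. Replacing them by $\Sigma^{-1/2}x_i$ adds two error terms to the sampling error. For ReLU, the replacement can flip the signs of preactivations. Controlling the flips takes a uniform count of the samples near a hyperplane, and this is where $n'\gtrsim n^2$ comes from.

We differentiate $\theta=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$ instead. With $z_i=\Sigma^{-1/2}x_i$, the $i$th preactivation is exactly $\ip\theta{z_i}/\rho$, for a single positive scalar $\rho\approx1$. No sign changes, and the $z_i$ are i.i.d.\ standard Gaussian. The alignment $\omega=\ip\theta{\bar u}$ obeys
\[
\dot\omega=\rho^2\,\big\langle\bar u_\perp,\ \Sigma\,(\xi(\omega)\bar u_\perp+e)\big\rangle,\qquad
\bar u_\perp=\bar u-\omega\theta,\qquad\|e\|=\tilde{\mathcal O}(\sqrt{d/n}).
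\]
The signal and the error pass through the same matrix $\Sigma$. Comparing them in the inner product defined by $\Sigma$ therefore costs only $\sqrt\varkappa$. The vector $\bar w^t$ is needed only at times $0$ and $T$.

To bound $e$, we symmetrize and then condition on the data. The activation then matters only through the size of a net of the vectors $(\phi'(\ip v{z_i}))_{i\le n}$. For ReLU these are halfspace indicators, and there are at most $(n+1)^d$ of them. This removes the truncation of the labels, the second net over test directions, and the count of samples near a hyperplane.

\section{Conclusion}\label{sec:conc}

In population-whitened coordinates, the probabilistic part of the analysis does not depend on $\Sigma$, and the covariance enters only through elementary linear algebra. Two questions are not addressed here.
\begin{itemize}
\item We prove no lower bound, so we do not know whether the factor $\varkappa$ in \eqref{eq:n} is necessary.
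\item We treat a single neuron under Assumption~\ref{as}. Interacting neurons would need more than one scalar inequality.
\end{itemize}

\begin{thebibliography}{MWSE23}
\small
\bibitem[BBSS22]{BBSS22} A.~Bietti, J.~Bruna, C.~Sanford, and M.~J.~Song, \emph{Learning single-index models with shallow neural networks}, NeurIPS, 2022. arXiv:2210.15651.
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. 22 (2021), no.~106.
\bibitem[Bha97]{Bha97} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem[BMI25]{BMI25} G.~Braun, H.~Q.~Minh, and M.~Imaizumi, \emph{Learning a single index model from anisotropic data with vanilla stochastic gradient descent}, AISTATS, 2025. arXiv:2503.23642.
\bibitem[FSS18]{FSS18} D.~Foster, A.~Sekhari, and K.~Sridharan, \emph{Uniform convergence of gradients for non-convex learning and optimization}, NeurIPS, 2018.
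\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~Kakade, and T.~Zhang, \emph{A tail inequality for quadratic forms of subgaussian random vectors}, Electron. Commun. Probab. 17 (2012). arXiv:1110.2842.
\bibitem[KDL+19]{KDL19} J.~Kohler, H.~Daneshmand, A.~Lucchi, M.~Zhou, K.~Neymeyr, and T.~Hofmann, \emph{Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization}, AISTATS, 2019. arXiv:1805.10694.
\bibitem[Mat97]{Mat97} R.~Mathias, \emph{A bound for the matrix square root with application to eigenvector perturbation}, SIAM J. Matrix Anal. Appl. 18 (1997).
\bibitem[MBM18]{MBM18} S.~Mei, Y.~Bai, and A.~Montanari, \emph{The landscape of empirical risk for nonconvex losses}, Ann. Statist. 46 (2018).
\bibitem[MWSE23]{MWSE23} A.~Mousavi-Hosseini, D.~Wu, T.~Suzuki, and M.~A.~Erdogdu, \emph{Gradient-based feature learning under structured data}, NeurIPS, 2023. arXiv:2309.03843.
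\bibitem[O'D14]{OD14} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem[VC71]{VC71} V.~Vapnik and A.~Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971).
\bibitem[VW96]{VW96} A.~van der Vaart and J.~Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem[Wai19]{Wai19} M.~Wainwright, \emph{High-Dimensional Statistics}, Cambridge University Press, 2019.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

Let $z=\Sigma^{-1/2}x$ and $z_i=\Sigma^{-1/2}x_i$, so that $z\sim\mathcal N(0,I)$ and $y=g(\ip{\bar u}z)+\epsilon$. Define
\[
S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=\frac1{n'}\sum_{i=1}^{n'}z_iz_i^\top,\qquad
F(q)=\frac1n\sum_{i=1}^ny_i\,\phi\Big(\frac{\ip q{z_i}}{\sqrt{q^\top Sq}}\Big).
\]
Then $\hat{\mathcal R}(w)=-F(q)$ for $q=\Sigma^{1/2}w$, and \eqref{eq:flow} becomes $\dot q=(q^\top Sq)\,\Sigma\nabla F(q)$. Put $\theta=q/\|q\|$ and $\rho=\sqrt{\theta^\top S\theta}$. Since $F$ is invariant under positive scaling, $\nabla F(q)=\nabla F(\theta)/\|q\|$. Hence
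\begin{equation}\label{eq:theta}
\dot\theta=\rho^2\,(I-\theta\theta^\top)\,\Sigma\,\nabla F(\theta).
\end{equation}

\subsection{Preliminary lemmas}

For a sufficiently large constant $C_0$, set
\[
\hat G(v)=\frac1n\sum_{i=1}^ny_i\,\phi'(\ip v{z_i})\,z_i,\qquad G(v)=\E\hat G(v),\qquad
\delta=C_0(\ln n)^{(p+1)/2}\sqrt{d/n}.
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-10/d$,
\begin{equation}\label{eq:good}
\|S-I\|\le\delta\qquad\text{and}\qquad\sup_{\|v\|\le2}\|\hat G(v)-G(v)\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:aux}(a), $\|S-I\|\le15\sqrt{d/n'}\le\delta$ except with probability $e^{-d}$.

Let $Z$ be the $n\times d$ matrix with rows $z_i^\top$. Put $M=Z^\top\diag(y_1,\dots,y_n)$ and $\Psi=\{\phi'(Zv):\|v\|\le2\}\subset\R^n$, with $\phi'$ applied entrywise. The variables $y\,\phi'(\ip vz)\ip az$ with $\|a\|=1$ have variance $\mathcal O(1)$, which is at most $n\delta^2/8$ for large $C_0$. By symmetrization (Lemma~\ref{lem:aux}(b)), the second bound in \eqref{eq:good} fails with probability at most
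\begin{equation}\label{eq:sym}
4\,\Prob\Big(\sup_{\psi\in\Psi}\|M\diag(\psi)\sigma\|>n\delta/4\Big),
\end{equation}
where $\sigma\in\{\pm1\}^n$ is uniform and independent of the data.

Except with probability $e^{-d}+1/n$, we have $\|Z\|\le4\sqrt n$ and $\max_i|y_i|\lesssim(\ln n)^{p/2}$. The first bound is Lemma~\ref{lem:aux}(a), and the second follows from the sub-Gaussian tails of $\ip{\bar u}{z_i}$ and $\epsilon_i$. Fix such a dataset. Then
\begin{equation}\label{eq:M}
\|M\|\lesssim\sqrt n\,(\ln n)^{p/2}.
\end{equation}
By Lemma~\ref{lem:aux}(d), $\Psi$ has a Euclidean $1$-net $N\subseteq\Psi$ with $\ln|N|\lesssim d\ln n$. Indeed, for ReLU, $\Psi$ itself has at most $(n+1)^d$ elements. For smooth $\phi$, it is the image of a ball of radius $2$ under an $\mathcal O(\sqrt n)$-Lipschitz map.

For $\psi\in N$, the matrix $M\diag(\psi)$ has $d$ rows and operator norm $\mathcal O(\|M\|)$, so its Frobenius norm is $\mathcal O(\sqrt d\,\|M\|)$. Apply Lemma~\ref{lem:aux}(c) with $t=d+\ln|N|$ and take a union bound. Except with probability $e^{-d}$ over $\sigma$,
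\[
\max_{\psi\in N}\|M\diag(\psi)\sigma\|\lesssim\|M\|\sqrt{d\ln n}.
\]
Passing from $N$ to $\Psi$ adds at most $\|M\|$, because $\|\diag(\psi-\psi')\sigma\|=\|\psi-\psi'\|$. By \eqref{eq:M}, the supremum in \eqref{eq:sym} is then at most $n\delta/4$ for large $C_0$. The total failure probability is at most $4/n+9e^{-d}\le10/d$.
\end{proof}

\begin{remark}
For ReLU, one may replace $\phi'(0)$ by any numbers in $[0,1]$, depending on the sample and on time. Almost surely, fewer than $d$ entries of $Zv$ vanish for every $v\ne0$. So under \eqref{eq:M}, the vector $\hat G(v)=M\phi'(Zv)/n$ changes by at most $\|M\|\sqrt d/n\lesssim\delta$, which only affects constants below. Requiring \eqref{eq:M} raises the failure probability to $5/n+10e^{-d}$, still below $10/d$. Thus both theorems also hold for Clarke subgradient flows.
\end{remark}

The rest of the proof is deterministic.

\begin{lemma}\label{lem:grad}
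Suppose \eqref{eq:good} holds with $\delta\le1/2$. For every unit vector $\theta$, with $\omega=\ip\theta{\bar u}$ and $\bar u_\perp=\bar u-\omega\theta$,
\[
\|\nabla F(\theta)-\xi(\omega)\,\bar u_\perp\|\lesssim\delta .
\]
\end{lemma}

\begin{proof}
Let $P=I-\theta\theta^\top$. The chain rule gives
\[
\nabla F(\theta)=\rho^{-1}\big(I-\rho^{-2}S\theta\theta^\top\big)\,\hat G(\theta/\rho).
\]
Since $|\rho^2-1|\le\|S-I\|\le\delta$, the matrix in front is $P+\mathcal O(\delta)$ in operator norm, and $\|\theta/\rho\|\le2$. For ReLU, $G(\theta/\rho)=G(\theta)$. For smooth $\phi$,
\[
\|G(\theta/\rho)-G(\theta)\|\lesssim|\rho^{-1}-1|\sup_{\|a\|=1}\E\big|y\ip\theta z\ip az\big|\lesssim\delta .
\]
In both cases $\hat G(\theta/\rho)=G(\theta)+\mathcal O(\delta)$ by \eqref{eq:good}. Also $\|G(\theta)\|\lesssim\sup_{\|a\|=1}\E|y\ip az|\lesssim1$. Therefore $\nabla F(\theta)=PG(\theta)+\mathcal O(\delta)$.

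The vector $Pz$ is independent of $\ip\theta z$, and $\ip{\bar u}z=\omega\ip\theta z+\ip{\bar u_\perp}{Pz}$. Stein's lemma in the variable $Pz$, followed by the Hermite expansion (Lemma~\ref{lem:aux}(e)), gives
\[
PG(\theta)=\E\big[\phi'(\ip\theta z)\,g(\ip{\bar u}z)\,Pz\big]
=\E\big[\phi'(\ip\theta z)\,g'(\ip{\bar u}z)\big]\,\bar u_\perp=\xi(\omega)\,\bar u_\perp .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Work on the event \eqref{eq:good}, and let $\mu=m_0^{s-1}\wedge\sqrt\varepsilon$. Condition \eqref{eq:n} says that
\begin{equation}\label{eq:small}
\sqrt\varkappa\,\delta\le c_0\,\mu,
\end{equation}
where $c_0=C_0/\sqrt C$ is as small a constant as we wish. In particular, $\delta\le1/2$.

If $s\ge2$, let $\ell=m_0/2$. If $s=1$, use Assumption~\ref{as} and the continuity of $\xi$ to choose a constant $\ell\in[-1/2,0)$ with $\xi\ge c/2$ on $[\ell,1)$. In both cases, for $\omega\in J=[\ell,1-\varepsilon/2]$,
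\begin{equation}\label{eq:J}
\xi(\omega)\ge\tfrac c2\,\omega^{s-1}\qquad\text{and}\qquad\omega^{s-1}\sqrt{1-\omega^2}\gtrsim\mu .
\end{equation}
The second bound holds because its left side is $\gtrsim m_0^{s-1}$ for $\omega\le1/2$ and $\gtrsim\sqrt\varepsilon$ for $\omega\ge1/2$.

\medskip\noindent\textbf{Step 1. The drift.}
Let $\omega_t=\ip{\theta^t}{\bar u}$ and $e=\nabla F(\theta)-\xi(\omega)\bar u_\perp$. Note that $\|\bar u_\perp\|^2=1-\omega^2$. By \eqref{eq:theta} and the bound $|\ip{\bar u_\perp}{\Sigma e}|\le\|\Sigma^{1/2}\bar u_\perp\|\,\|\Sigma^{1/2}e\|$, for almost every $t$ with $\omega_t\in J$,
\[
\dot\omega=\rho^2\big\langle\bar u_\perp,\Sigma(\xi(\omega)\bar u_\perp+e)\big\rangle
\ge\rho^2\,\|\Sigma^{1/2}\bar u_\perp\|^2\Big(\xi(\omega)-\frac{\sqrt\varkappa\,\|e\|}{\sqrt{1-\omega^2}}\Big).
\]
By Lemma~\ref{lem:grad}, \eqref{eq:small} and \eqref{eq:J}, the last fraction is at most $\frac c4\omega^{s-1}$ when $c_0$ is small. Since $\rho^2\ge1/2$,
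\begin{equation}\label{eq:drift}
\dot\omega\ge\tfrac c8\,\lambda_{\min}(\Sigma)\,\omega^{s-1}(1-\omega^2)>0 .
\end{equation}

\medskip\noindent\textbf{Step 2. The convergence time.}
Suppose $\omega_0>\ell$, which Step 3 will verify. By \eqref{eq:drift}, $\omega_t$ cannot cross any subinterval of $J$ downward. It therefore increases until it is at least $1-\varepsilon/2$, and never falls below that level afterwards. The time this takes is at most $8/(c\lambda_{\min}(\Sigma))$ times
\[
\int_J\frac{\mathrm d\omega}{\omega^{s-1}(1-\omega^2)}
\le\frac43\int_\ell^{1/2}\frac{\mathrm d\omega}{\omega^{s-1}}+2^{s-1}\int_{1/2}^{1-\varepsilon/2}\frac{\mathrm d\omega}{1-\omega}
\lesssim\tau_s(m_0)+\ln(1/\varepsilon).
\]
Hence $\|\theta^T-\bar u\|^2=2(1-\omega_T)\le\varepsilon$ for every $T$ as in \eqref{eq:T}.

\medskip\noindent\textbf{Step 3. The two endpoints.}
By \eqref{eq:good}, $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$. Taking square roots (Lemma~\ref{lem:aux}(f)) gives $-\delta\Sigma^{1/2}\preceq\hat\Sigma^{1/2}-\Sigma^{1/2}\preceq\delta\Sigma^{1/2}$, so $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\delta\sqrt{\lambda_{\max}(\Sigma)}$. For nonzero vectors, the triangle inequality gives
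\begin{equation}\label{eq:unit}
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.
\end{equation}
With $a=\hat\Sigma^{1/2}w^t$ and $b=\Sigma^{1/2}w^t$, we obtain
\[
\|\bar w^t-\theta^t\|\le2\sqrt\varkappa\,\delta\le2c_0\mu .
\]
At $t=0$ this yields $\omega_0\ge m_0-2c_0\mu$. For small $c_0$ the right side exceeds $\ell$: if $s\ge2$ then $\mu\le m_0$, and if $s=1$ then $\ell$ is a negative constant. So Step 2 applies. At $t=T$, with $c_0\le1/5$, we get
\[
\|\bar w^T-\bar u\|\le(1+2c_0)\sqrt\varepsilon\le\sqrt{2\varepsilon},
\]
which is the inequality $\ip{\bar w^T}{\bar u}\ge1-\varepsilon$. \qed

\section{Proofs of Section~\ref{sec:prec}}

Only Step 3 needs a new ingredient, as its factor $\sqrt\varkappa$ must be avoided. Let $Y=\hat\Sigma^{1/2}\Sigma^{-1/2}-I$. The operator norm of such relative perturbations was studied by Mathias \cite{Mat97}. We need $Y$ to be small on just two fixed vectors, and for this the usual Sylvester equation for the square root suffices.

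\begin{lemma}\label{lem:Y}
Let $a$ be a fixed unit vector and let $\delta\le1/2$. Then
$\Prob\big(\|S-I\|\le\delta,\ \|Ya\|>5\delta\sqrt{\ln d}\big)\le1/d$.
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis $(b_j)$ of $\Sigma$, with eigenvalues $\lambda_j$. Applying the identity $\hat\Sigma^{1/2}Y+Y\Sigma^{1/2}=\Sigma^{1/2}(S-I)$ to $b_j$ gives
\[
Yb_j=\big(\hat\Sigma^{1/2}+\sqrt{\lambda_j}\,I\big)^{-1}\Sigma^{1/2}(S-I)b_j .
\]
When $\|S-I\|\le\delta$, it follows that $\|Yb_j\|\le\|\hat\Sigma^{-1/2}\Sigma^{1/2}\|\,\delta=\|S^{-1}\|^{1/2}\delta\le2\delta$. Thus $\|Y\diag(a)\|_F\le2\delta$.

Let $D=\diag(\sigma)$ with independent uniform signs. Replacing each $x_i$ by $Dx_i$ preserves the law of the inputs and the value of $\|S-I\|$, and it sends $Y$ to $DYD$. We may therefore replace $\|Ya\|$ by $\|DYDa\|=\|Y\diag(a)\sigma\|$. Condition on the inputs and apply Lemma~\ref{lem:aux}(c) with $t=\ln d$.
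\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
The sample size condition gives $\delta\sqrt{\ln d}\le c_0\mu$. By Lemmas~\ref{lem:conc} and~\ref{lem:Y}, outside an event of probability $12/d$ we may assume \eqref{eq:good} and $\|Y\theta^0\|\vee\|Y\bar u\|\le5c_0\mu$. Since $\bar w$ is the normalization of $(I+Y)\theta$, inequality \eqref{eq:unit} gives $\|\bar w^0-\theta^0\|\le10c_0\mu$. Hence $\omega_0>\ell$ as before.

Under \eqref{eq:pflow}, equation \eqref{eq:theta} holds with $S^{-1}$ in place of $\Sigma$, and the spectrum of $S^{-1}$ lies in $[2/3,2]$. Steps 1 and 2 of Appendix~\ref{app:proof}, applied to this matrix with accuracy $\varepsilon/9$, give $\|\theta^T-\bar u\|\le\sqrt\varepsilon/3$. Finally, $\|I+Y\|=\|S\|^{1/2}\le3/2$, so for small $c_0$,
\[
\|\bar w^T-\bar u\|\le2\|(I+Y)\theta^T-\bar u\|\le3\|\theta^T-\bar u\|+2\|Y\bar u\|\le(1+10c_0)\sqrt\varepsilon\le\sqrt{2\varepsilon}.\qedhere
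\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

These are the published facts used above. Here $\sigma$ is a vector of independent uniform signs, independent of everything else.

\begin{lemma}\label{lem:aux}\leavevmode
\begin{itemize}
\item[(a)] \emph{(Gaussian matrices \cite[Theorem 6.1]{Wai19}.)} For $k\ge d$, with probability at least $1-e^{-d}$, all singular values of a $k\times d$ standard Gaussian matrix lie within $3\sqrt d$ of $\sqrt k$.

\item[(b)] \emph{(Symmetrization \cite[Lemma 2.3.7]{VW96}.)} Let $X_1,\dots,X_n$ be i.i.d., let $t>0$, and suppose $\operatorname{Var}f(X_1)\le nt^2/8$ for all $f\in\mathcal F$. Then
\[
\Prob\Big(\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(X_i)-\E f(X_1)\Big|>t\Big)\le4\,\Prob\Big(\sup_{f\in\mathcal F}\Big|\sum_i\sigma_if(X_i)\Big|>\frac{nt}4\Big).
\]

\item[(c)] \emph{(Random signs \cite{HKZ12}.)} For a fixed matrix $A$ and $t>0$, $\ \Prob\big(\|A\sigma\|>\|A\|_F+\sqrt{2t}\,\|A\|\big)\le e^{-t}$.

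\item[(d)] \emph{(Counting and covering \cite[Chapters 4 and 5]{Wai19}.)} The sets $\{z:\ip vz>0\}$, $v\in\R^d$, cut out at most $(n+1)^d$ subsets of any $n$ points. A ball of radius $2$ in $\R^d$ contains an $r$-net of size at most $(1+4/r)^d$.

\item[(e)] \emph{(Stein's lemma, and the Hermite expansion \cite[Chapter 11.2]{OD14}.)} For a standard Gaussian vector $z$ and a weakly differentiable $f$ with $f(z)$ and $\nabla f(z)$ square integrable, $\E[f(z)z]=\E[\nabla f(z)]$. For jointly Gaussian standard variables $X,X'$ with correlation $\omega$, $\ \E[\phi'(X)g'(X')]=\sum_{j\ge1}j\alpha_j\beta_j\omega^{j-1}$.

\item[(f)] \emph{(Monotonicity of the square root \cite[Chapter V]{Bha97}.)} If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.
\end{itemize}
\end{lemma}

\end{document}
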